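# PAC and Online Learnability Are Decidable for ω-Tree-Automatic Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study concept classes whose examples and indices are infinite binary trees and whose membership relation is recognized by a parity tree automaton. Such a class can be uncountable, and its concepts need not be Borel.

We show that one can decide whether such a class is PAC-learnable (has finite VC dimension) and whether it is online learnable (has finite Littlestone dimension). Each property is equivalent to an identity in a finite algebra computed from the automaton. Both problems are EXPTIME-complete for nondeterministic parity automata, and each dimension is computable. Consequently, stability and the independence property are decidable for monadic second-order formulas with free set variables over the infinite binary tree.

For the narrower classes of Jain, Luo, Semukhin and Stephan, in which examples are finite strings and indices are ω-strings, we also decide nonuniform learnability and determine the optimal universal learning rate.

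## 1 Introduction

In Gold's model [11], a successful learner ends up naming its target by a finite index, so only countable classes can be learnt. Jain, Luo, Semukhin and Stephan [15] asked what learning should mean for uncountable classes presented by ω-automata. Their learner is handed an infinite index and tests it against a text. They also considered blind learners, which work from the data alone, and found that blind explanatory learning again forces the class to be countable.

This leaves the question of which uncountable automatic classes can be learnt from data alone, and whether the answer can be read off the automaton. Two standard models ask the learner to predict labels instead of naming the target. In PAC learning the examples are random, and learnability means finite VC dimension [4]. In online learning they are chosen by an adversary, and learnability means finite Littlestone dimension [16]. For classes given by arbitrary programs, PAC learnability is undecidable [27].

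We answer the question for both models in the full setting of Rabin's theorem [22], where examples and indices are infinite trees. Finite strings, ω-strings and finite trees are special cases. Infinite examples matter here, because a class with a finite mistake bound over a countable domain is countable.

For each fixed $d$, Rabin's theorem decides whether a dimension is at least $d$. The difficulty is to recognize that it is infinite. We prove that in this case arbitrarily large witnesses can always be assembled from six fixed contexts, which violate an identity in a finite algebra.

The proof has two main steps, both assuming the identity. First, the value of every infinite tree has a certificate consisting of boundedly many nodes and infinite branches. This is obtained from a bound on sensitivity. Second, if the dimension is infinite, then its witnesses can be rebuilt so that all positive pairs use the same certificate. The negative pairs then satisfy this certificate too, which is a contradiction.

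We know of no earlier decision procedure for either dimension on infinite trees. Grohe and Turán [12] bounded the VC dimension of monadic second-order formulas on trees whose free variables range over nodes, and Paszke and Pilipczuk [20] bounded their VC density. With free set variables the dimension can be infinite. Benedikt and Mansutti [3] derive efficient approximate fitting over automatic structures from the assumption of finite VC dimension. Hawthorne [14] characterized the automatic sets $A$ for which $(\mathbb Z,+,A)$ is stable. Löding and Spinrath [17] decide recognizability of automatic relations on ω-strings, which amounts to the class being finite.

Several tools come from elsewhere. The algebras are those used for thin trees in [5], applied here to all trees. The equation of Lemma 3.3 is familiar from unambiguous products of languages [21]; see [6] for finite trees. The last step of Lemma 3.4 adapts an argument of Simon [26]. The use of Ramsey's theorem in Lemma 3.6 is in the spirit of [9, 23].

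The results are collected below.

| Criterion | Classes | Condition | Decision problem | Theorems |
|---|---|---|---|---|
| PAC | ω-tree-automatic | (V) | EXPTIME-complete | 3.2, 4.1 |
| Online | ω-tree-automatic | (L) | EXPTIME-complete | 3.2, 4.1 |
| Nonuniform PAC | String | No wide accepting component | Decidable | 5.2 |
| Universal, rate $e^{-n}$ | String | No varied component | Decidable | 5.2 |
| Universal, rate $1/n$ | String | No wide component | Decidable | 5.2 |

"String" refers to the classes of [15]. The conditions in the third column are necessary and sufficient, and are given in Definitions 3.1 and 5.1. The complexity bounds take a nondeterministic parity automaton as input.

## 2 Preliminaries

Let $T=\{0,1\}^*$, with the root $\varepsilon$ at the top, and let $\prec$ be the proper prefix order. A *$\Sigma$-tree* is a map from $T$ to a finite alphabet $\Sigma$. A *branch* $\pi$ is a maximal chain in $T$, identified with a $\{0,1\}$-tree, and $\pi|n$ is its node of depth $n$. Branches are ordered lexicographically.

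A *context* is a labelling of $T\setminus vT$, where $v\ne\varepsilon$ is called the *hole*. We write $t[u]$ for the subtree of $t$ at $u$. For $u\prec v$, we write $t[u,v]$ for the context obtained from $t[u]$ by making a hole at $v$. The symbol $\otimes$ denotes nodewise pairing of trees, or of contexts with the same hole.

A *parity automaton* has finitely many states, each with a priority, an initial state, and transitions $(p,\sigma,p_0,p_1)$. It accepts a tree if it has a run in which, on every branch, the largest priority seen infinitely often is even. The sets of trees so recognized are called *regular*.

**Theorem 2.1** (Rabin [22]). *A set of trees is regular if and only if it is definable in monadic second-order logic (MSO) over $T$ with its two successors. The translations are effective, and the MSO theory of $T$ is decidable.*

**Definition 2.2.** A class $\mathcal L=\{L_\alpha\}_{\alpha\in I}$ is *ω-tree-automatic* if $I$ is a regular set of $B$-trees, each $L_\alpha$ is a set of $A$-trees, and
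$$R=\{\xi\otimes\alpha:\alpha\in I,\ \xi\in L_\alpha\}$$
is regular. A *string class* is an automatic class in the sense of [15]: the examples are finite strings, the indices are ω-strings, and $I$ and $R$ are recognized by ω-automata.

**Example 2.3.** The following classes are ω-tree-automatic.

1) Every string class, with padded strings written along the leftmost branch.
2) The class of intervals of real numbers in $[0,1]$, in binary notation.
3) The class of all $L_\alpha=\{\xi\subseteq T:\xi\triangle\alpha\text{ contains no infinite chain}\}$, for $\alpha\subseteq T$. Its members are not Borel.
4) The class of all $L_\alpha=\{\xi\subseteq T:\xi\cap\alpha\text{ is infinite}\}$.

**Definition 2.4.** A set of examples is *shattered* if each of its labellings agrees with a member of $\mathcal L$. The *VC dimension* is the supremum of the sizes of finite shattered sets.

A *Littlestone tree* is a complete binary tree with an example at each inner node and one outgoing edge for each label, such that every finite path from the root agrees with a member of $\mathcal L$. The *Littlestone dimension* is the supremum of the depths of such trees.

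A class is *PAC-learnable* if some predictor, given $n$ independent labelled examples, has expected error tending to $0$ uniformly over all targets and Borel distributions. It is *online learnable* if some deterministic predictor, told each label after guessing it, makes boundedly many mistakes over all targets and sequences of examples.

**Fact 2.5** ([4, 13, 16]). *An ω-tree-automatic class is PAC-learnable if and only if its VC dimension is finite. Its optimal online mistake bound equals its Littlestone dimension.*

No extra measurability assumption is needed. After sorting its inputs by a Borel linear order, the predictor of [13] consults only finitely many regular conditions on them, and regular sets are universally measurable [10].

**Definition 2.6.** A *pattern* is a finite bipartite graph with named sides $X$ and $Y$ that belongs to one of two families.

1) $\mathcal P_V$ consists of all such graphs, with a linear order on each side.
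2) $\mathcal P_L$ consists of those with a linear order on $X\cup Y$ in which $(x,y)$ is an edge exactly when $x<y$.

The relation $R$ *realizes* a pattern if there are trees $\xi_x,\alpha_y$ such that $\xi_x\otimes\alpha_y\in R$ exactly when $(x,y)$ is an edge.

**Fact 2.7.** *For every $d$ there is a pattern in $\mathcal P_V$ whose realization forces VC dimension at least $d$. Every pattern in $\mathcal P_V$ is realized whenever the VC dimension is sufficiently large. The same holds for $\mathcal P_L$ and the Littlestone dimension.*

This is immediate for $\mathcal P_V$. For $\mathcal P_L$ it is due to Shelah [25]; see [1] for a proof in the language of learning.

**Fact 2.8.** *Let $\mathcal P$ be $\mathcal P_V$ or $\mathcal P_L$. Suppose that every pattern in $\mathcal P$ has a witness of some kind, and that witnesses restrict to induced subpatterns. Suppose that each witness colours the vertex tuples of length at most $s$ from a fixed finite set, consistently with restriction. Then there is one table, assigning colours to isomorphism types of tuples, such that every pattern has a witness following that table.*

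*Proof.* For every pattern $G$ there is a pattern $H$ such that every colouring of $H$ has a copy of $G$ on which colours depend only on isomorphism types. For $\mathcal P_V$ this is the Nešetřil–Rödl theorem for ordered bipartite graphs [19], applied to each type in turn. For $\mathcal P_L$, apply Ramsey's theorem to the indices of $x_1<y_1<x_2<y_2<\cdots$, and use a different index for each vertex of $G$.

There are finitely many tables. If each failed for some pattern, then a pattern containing all these patterns would have no witness following any table. □

We call an application of Fact 2.8 *homogenizing*. Since one table serves all patterns, we may add vertices to a pattern when computing the colour of a tuple.

We next define the algebra of $R$. Trees and contexts carry the following operations:

- substitution into a hole, written $cc'$ and $ct$;
- infinite repetition $c^\omega$;
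- for each letter $\sigma$, the maps sending a tree $t$ to the contexts $\sigma(t,\square)$ and $\sigma(\square,t)$.

For a parity automaton $\mathcal A$, let $h_{\mathcal A}(t)$ be the set of states from which $t$ is accepted. Let $h_{\mathcal A}(c)$ be the set of triples $(p,i,p')$ for which some run on $c$ has $p$ at the root, has $p'$ at the hole, has largest priority $i$ on the proper ancestors of the hole, and is accepting on all infinite branches of $c$.

The map $h_{\mathcal A}$ is a homomorphism onto a finite algebra with two sorts. In particular, $z^\omega$ is the set of states that start an infinite path in the graph $z$ satisfying the parity condition. Every infinite product of contexts of value $z$ has value $z^\omega$.

A *translation* is a composition of unary maps obtained from the operations by fixing all but one argument. Suppose that $\mathcal A$ recognizes $R$. Identify two values of the same sort if no translation sends one to the value of a tree in $R$ and the other to the value of a tree outside $R$. This is a congruence.

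**Definition 2.9.** The *syntactic homomorphism* $h$ of $R$ is $h_{\mathcal A}$ followed by this quotient. Its sets of tree values and context values are $Q$ and $M$.

The value $h(t)$ determines whether $t\in R$. The conditions $h(t[u])=q$ and $h(t[u,v])=z$ are MSO-definable. The law $(zz')^\omega=z(z'z)^\omega$ holds, because it holds for contexts. Finally, for an idempotent $e$ and nodes $w_0\prec w_1\prec\cdots$,
$$h(t[w_i,w_{i+1}])=e\text{ for all }i\quad\Longrightarrow\quad h(t[w_0])=e^\omega. \tag{1}$$
Indeed, by Ramsey's theorem we can group the blocks so that all but the first have the same $h_{\mathcal A}$-value. This gives $h(t[w_0])=ee^\omega=e^\omega$.

## 3 PAC and Online Learning

This section characterizes both kinds of learnability by identities. A single proof covers the two cases.

**Definition 3.1.** A *matrix* of $h$ is an array $z_{ij}=h(a_i\otimes b_j)$, $i,j\in\{0,1,2\}$, where the $a_i$ are $A$-contexts, the $b_j$ are $B$-contexts, and all six have the same hole.

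1) $h$ satisfies **(V)** if, in every matrix and every transposed matrix in which $z_{00}=z_{10}=e$ and $z_{02}=z_{12}=f$ are idempotent,
$$e\,z_{01}\,f=e\,z_{11}\,f.$$

2) $h$ satisfies **(L)** if, in every matrix whose four corner entries are idempotent,
$$z_{00}z_{10}z_{20}z_{21}z_{22}=z_{00}z_{01}z_{02}z_{12}z_{22}.$$

Both conditions are symmetric in examples and indices.

**Theorem 3.2.** *Let $\mathcal L$ be an ω-tree-automatic class, and let $h$ be the syntactic homomorphism of its membership relation.*

1) *$\mathcal L$ is PAC-learnable if and only if $h$ satisfies* (V).
2) *$\mathcal L$ is online learnable if and only if $h$ satisfies* (L).

*Proof.* Fix one of the two cases. The words "pattern", "dimension" and "identity" will refer to that case.

For values $z,z'$ of the same sort, write $z\sim z'$ if for every pattern there are $\xi_x,\alpha_y$ such that $h(\xi_x\otimes\alpha_y)$ is $z$ on edges and $z'$ on non-edges. Here the $\xi_x,\alpha_y$ are trees, or contexts with one common hole.

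The relation $\sim$ is reflexive. It is symmetric, because the bipartite complement of a pattern is a pattern (in $\mathcal P_L$, reverse the order). It is preserved by translations, because these can be carried out separately on the $\xi_x$ and on the $\alpha_y$. Hence its transitive closure $\equiv$ is a congruence.

If the dimension is infinite, then Facts 2.7 and 2.8 give distinct $q_+,q_-\in Q$ with $q_+\sim q_-$. Conversely, if $z\sim z'$ and $z\ne z'$, then a translation separating them shows that $R$ realizes every pattern, so the dimension is infinite.

Suppose that (V) fails, by symmetry in an untransposed matrix. Given a pattern with $Y=\{1,\dots,n\}$, put
$$\xi_x=a_0a_{i_1}\cdots a_{i_n}a_0,\qquad \alpha_y=b_0^{\,y}\,b_1\,b_2^{\,n+1-y},$$
where $i_y$ is $1$ if $(x,y)$ is an edge and $0$ otherwise. This shows $ez_{11}f\sim ez_{01}f$.

Suppose that (L) fails. Number the vertices of a pattern $2,4,\dots,2n$ in order, and put
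$$\xi_x=a_0^{\,x-1}a_1a_2^{\,2n+1-x},\qquad \alpha_y=b_0^{\,y-1}b_1b_2^{\,2n+1-y}.$$
This shows that the two sides of (L) are related by $\sim$. So in both cases the identity is necessary.

From now on assume the identity. We must show that $q_+\sim q_-$ implies $q_+=q_-$. This takes four lemmas.

**Lemma 3.3.** *If $e\in M$ is idempotent and $z\equiv e$, then $eze=e$. If $e\equiv f$ are both idempotent, then $e^\omega=ef^\omega$.*

*Proof of Lemma 3.3.* First let $e\sim z$. Both families contain a $2\times2$ pattern with exactly one non-edge. So there are contexts $a,a',b,b'$ with a common hole such that $a'\otimes b'$ has value $z$ and the other three pairs have value $e$. Take $(b_0,b_1,b_2)=(b,b',b)$. Take $(a_0,a_1,a_2)=(a,a',a)$ for (V), and $(a,a,a')$ for (L). The identity gives $eze=e$.

Now let $e=z_0\sim z_1\sim\cdots\sim z_n$. If $ez_ie=e$, then $e\sim ez_{i+1}e$, and the first case gives $ez_{i+1}e=e$. The first assertion follows by induction.

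For the second, $e^\omega=(efe)^\omega=e(fe)^\omega$ and $f^\omega=(fef)^\omega=f(ef)^\omega=(fe)^\omega$. This proves Lemma 3.3.

A *region* is a set $uT$, or a set $uT\setminus vT$ with $u\prec v$. Its *top* is $u$, and its *value* in $t$ is $h(t[u])$ or $h(t[u,v])$, respectively. If one region lies inside another, then the value of the larger is obtained from that of the smaller by a translation.

Given disjoint regions $P_1,\dots,P_n$ of $t$, let $Z_i$ be the $\equiv$-class of the value of $P_i$. The *substitution function*
$$F:Z_1\times\cdots\times Z_n\to Q$$
gives the value of the tree obtained by replacing each $P_i$ with a piece of value $z_i$. Whatever hangs below a replaced context is attached to the new hole. The function is well defined because $h$ is a homomorphism.

**Lemma 3.4.** *There is a constant $K$ such that every substitution function depends on at most $K$ of its variables.*

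*Proof of Lemma 3.4.* A variable is *sensitive* at a point if changing that variable alone can change $F$. Choose $p$ so that every colouring of the pairs from a $(p+1)$-element set by elements of $M$ has a monochromatic four-element subset. Put $s=2^{p+1}$. We first show that fewer than $s$ variables are sensitive at any point.

Otherwise, realize such a point as a tree $t$ with $s$ disjoint sensitive regions. Let $n(v)$ count those whose top is in $vT$. Follow a branch that always moves to a child with the larger count. In one step the count falls from $n$ to no less than $(n-1)/2$, and it eventually reaches $0$.

Put $v_0=\varepsilon$, and let $v_i$ be the first node on this branch with $n(v_i)\le n(v_{i-1})-2$. Then
$$n(v_i)+2\ge\tfrac12\,(n(v_{i-1})+2),$$
so $v_0,\dots,v_p$ all exist. At least two of the regions have their top in $v_{i-1}T\setminus v_iT$. Any of these that is not contained in this set contains $v_i$. Hence at least one is contained in it.

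By the choice of $p$, four of the $v_i$ delimit three consecutive contexts with the same idempotent value $e$. The middle one contains a sensitive region. Changing that region turns the middle value into some $z\equiv e$. But $eze=e$, so the value of the tree is unchanged, a contradiction.

Now put $c=\max(|Q|,|M|)$, and suppose that $F$ depends on variable $i$. For some $a,b\in Z_i$, the set
$$W=\Big\{w\in\prod_{j\ne i}Z_j:F(w,a)\ne F(w,b)\Big\}$$
is nonempty. For each $w\in W$, all but at most $2s$ coordinates $j$ can individually be changed to any element of $Z_j$ without leaving $W$. Let $\mathbf w$ be uniform on $W$. The chain rule for entropy gives
$$\log|W|\ \ge\ \sum_{j\ne i}H\big(\mathbf w_j\mid(\mathbf w_l)_{l\ne i,j}\big)\ \ge\ \sum_{j\ne i}\log|Z_j|-2s\log c.$$
So variable $i$ is sensitive at a fraction at least $c^{-2s}$ of all points. The average number of sensitive variables is below $s$, so $K=sc^{2s}$ suffices. This proves Lemma 3.4.

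A *decomposition* is a partition of $T$ into finitely many *parts*, each a single node or a region, together with a choice of a branch through $u$ for each part of the form $uT$. Such a part with its branch is a *tail* $(u,\pi)$.

In a tree $t$, the *range* of a part $uT\setminus vT$ is the $\equiv$-class of its value. The *range* of a tail $(u,\pi)$ is
$$\bigcup_{u\prec w\in\pi}\{z\,h(t[w]):z\equiv h(t[u,w])\}. \tag{2}$$
This range contains $h(t[u])$ and lies within its $\equiv$-class. The sets in the union grow as $w$ descends, so every sufficiently deep $w$ gives the whole range.

A decomposition *certifies* $t$ if every simultaneous replacement of its regions by pieces with values in their ranges yields the value $h(t)$. The single nodes keep their labels.

**Lemma 3.5.** *There is a constant $k$ such that every tree is certified by a decomposition with at most $k$ parts.*

*Proof of Lemma 3.5.* We first find some decomposition certifying $t$. Let $F_n$ be the substitution function of the $2^n$ subtrees at depth $n$. Let $S$ be the set of nodes $v$ such that $F_{|v|}$ depends on the variable of $v$. Since $F_{n+1}$ factors through $F_n$, the set $S$ is closed under prefixes. It has at most $K$ nodes of each depth, and hence finitely many infinite branches $\pi_1,\dots,\pi_j$, possibly none.

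Choose depths $n_0<m_0<n_1<\cdots<n_K<m_K$ such that:

a) the nodes $\pi_i|n_0$ are distinct;
b) the whole range of each tail $(\pi_i|n_r,\pi_i)$ is given by $w=\pi_i|m_r$ in (2);
c) each node of $S$ of depth $n_{r+1}$ lies below some $\pi_i|m_r$.

Condition c) can be met by König's lemma. Let *layer $r$* consist of the regions between $\pi_i|n_r$ and $\pi_i|m_r$, together with the subtrees at the other nodes of $S$ of depth $n_r$. By a) and c), all regions of all $K+1$ layers are disjoint. By Lemma 3.4, their joint substitution function ignores all variables of some layer $r$.

Decompose $T$ into the single nodes above depth $n_r$ and the subtrees at that depth. Give the subtree at $\pi_i|n_r$ the branch $\pi_i$, and give the other subtrees arbitrary branches. Consider any replacement within the ranges. By the definition of $S$, we can restore the subtrees with tops outside $S$ without changing the resulting value. By b), the remaining changes have the same effect as a substitution in layer $r$. So the value is $h(t)$, and the decomposition certifies $t$.

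Now take a certifying decomposition $D$ with the fewest parts, and put $k=2^{2K+2}$. The parts form a finite tree in which each part has at most two children. If there are more than $k$ parts, then there are parts with tops $u_0\prec\cdots\prec u_{2K+2}$. Each region
$$C_i=u_{2i}T\setminus u_{2i+2}T\qquad(0\le i\le K)$$
is a union of at least two parts. Apply Lemma 3.4 to the $C_i$ together with the regions of $D$ outside them. This substitution function ignores some $C_i$. Merge that $C_i$ into one part, obtaining $D'$.

A replacement within the ranges of $D'$ keeps the value of every $C_l$ in its $\equiv$-class. We can therefore restore $C_i$ without changing the result. What remains is a replacement within the ranges of $D$, which yields $h(t)$. So $D'$ certifies $t$, contradicting minimality. This proves Lemma 3.5.

The next lemma makes a branch independent of the pair $(x,y)$. Let $C$ be a finite alphabet, $U$ a regular set of $(A\times B\times C)$-trees, and $q\in Q$. Call $(U,q)$ *rich* if for every pattern there are trees $\xi_x,\alpha_y$ and a single $C$-tree $\zeta$ such that
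$$\xi_x\otimes\alpha_y\otimes\zeta\in U\ \text{ on edges},\qquad h(\xi_x\otimes\alpha_y)=q\ \text{ on non-edges}.$$

**Lemma 3.6.** *Let $U'$ be a regular set of $(A\times B\times C\times\{0,1\})$-trees whose last component is always a branch. Let $U$ be obtained by deleting this component. If $(U,q)$ is rich, then so is $(U',q)$, with $C\times\{0,1\}$ in place of $C$.*

*Proof of Lemma 3.6.* Take witnesses for the richness of $(U,q)$. For each edge choose a branch $\pi(x,y)$ such that
$$t_{xy}=\xi_x\otimes\alpha_y\otimes\zeta\otimes\pi(x,y)\in U'.$$
For non-edges define $t_{xy}$ with the zero tree as its last component. Homogenize the lexicographic comparison of any two chosen branches, and the comparisons between the lengths of the pairwise common prefixes of any three.

*Step 1: the branch is constant, or one side dominates.* Say that $Y$ *dominates* if $\pi(x_1,y_1)<\pi(x_2,y_2)$ for all edges with $y_1<y_2$, or if the reverse inequality holds for all such edges. Define domination by $X$ in the same way. The two sides play symmetric roles: exchanging them and reversing the order preserves both families of patterns.

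By homogeneity, $\pi$ is strictly increasing, strictly decreasing or constant in $x$ when $y$ is fixed, and likewise in $y$ when $x$ is fixed. Suppose that it is constant in $x$. Add a vertex $x_*$ adjacent to all of $Y$. Then $\pi(x,y)=\pi(x_*,y)$ on edges, so $\pi$ is constant or $Y$ dominates. The case where it is constant in $y$ is symmetric.

Otherwise, name the vertices of each complete $2\times2$ subpattern $x^-,x^+,y^-,y^+$ so that $\pi$ increases from $-$ to $+$ in each coordinate. By homogeneity and symmetry we may assume that always $\pi(x^+,y^-)\le\pi(x^-,y^+)$. Thus both branches belonging to $y^-$ are at most both branches belonging to $y^+$.

Take edges $(x_1,y_1),(x_2,y_2)$ with $y_1<y_2$. Insert vertices $y<y'$ immediately before $y_2$, both adjacent to $x_1$ and $x_2$. This is possible in both families. If $\pi$ increases in its second argument, then
$$\pi(x_1,y_1)<\pi(x_1,y)\le\pi(x_2,y')<\pi(x_2,y_2).$$
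If it decreases, all inequalities are reversed. So $Y$ dominates.

If $\pi$ is constant, the lemma is proved. We may therefore assume that $Y$ dominates.

*Step 2: cutting along a path.* Add $x_*$ as above, and put $\rho_y=\pi(x_*,y)$. Write $\wedge$ for the last common node of two distinct branches. For $y<y'<y''$, the nodes $\rho_y\wedge\rho_{y'}$ and $\rho_{y'}\wedge\rho_{y''}$ both lie on $\rho_{y'}$. They differ, since $\rho_{y'}$ is strictly between the other two branches. By homogeneity, the same one is always higher.

We may assume that it is the first, by reversing the order of the patterns if necessary. In $\mathcal P_L$ this turns the edges into the pairs with $x>y$; the rest of the proof covers both conventions.

For nonmaximal $y$, the node $d(y)=\rho_y\wedge\rho_{y'}$ is now independent of $y'>y$. These nodes descend strictly as $y$ increases, and $d(y)$ lies on $\rho_{y'}$ exactly when $y'\ge y$.

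Given a pattern, add $Y$-vertices at both ends and between any two consecutive $Y$-vertices. Let $u<y<v$ be original $Y$-vertices, let $(x,y)$ be an edge, and take a new vertex $y'$ between $y$ and $v$. The branches through any node form a lexicographic interval. Since $\pi(x,y)$ is between $\rho_u$ and $\rho_{y'}$, it contains $d(u)$. Since $\rho_{y'}$ is between $\pi(x,y)$ and $\rho_v$ and misses $d(v)$, the branch $\pi(x,y)$ misses $d(v)$.

So every pattern has a witness with strictly descending nodes $d(y)\ne\varepsilon$ such that
$$d(u)\in\pi(x,y)\ \text{ and }\ d(v)\notin\pi(x,y)\quad\text{for all edges }(x,y)\text{ and }u<y<v. \tag{3}$$

*Step 3: using the identity.* Let $g$ be the product of the homomorphism of an automaton for $U'$ with $h$, the latter applied to the first two components. A bar denotes the $h$-component of a $g$-value. Homogenize the witnesses of Step 2 with respect to
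$$g(t_{xy}[\varepsilon,d(u)]),\qquad g(t_{xy}[d(u),d(v)]),\qquad g(t_{xy}[d(v)]),$$
viewed as colours of $(x,y,u)$, $(x,y,u,v)$ and $(x,y,v)$.

Say that $u,v\in Y$ *enclose* $(x,y)$ if $u<y<v$ and, in addition, $x$ is adjacent to neither $u$ nor $v$ (for $\mathcal P_V$), or $u<x<v$ (for $\mathcal P_L$). For enclosed pairs, the three colours are fixed values $\ell_+,m_+,r_+$ on edges and $\ell_-,m_-,r_-$ on non-edges. In particular $\bar\ell_-\bar m_-\bar r_-=q$. We claim that
$$\bar\ell_-\,\bar m_+\,\bar r_-=q. \tag{4}$$
In both cases we use the matrix given by $a_i=\xi_{x_i}[d(u),d(v)]$ and $b_j=\alpha_{y_j}[d(u),d(v)]$ for a suitable pattern.

For $\mathcal P_V$, take $y_2<u<y_1<v<y_0$ and $x_0,x_1,x_2$, with $(x_1,y_1)$ as the only edge. Homogeneity gives
$$z_{00}=z_{10}=e,\qquad z_{02}=z_{12}=f,\qquad z_{01}=\bar m_-,\qquad z_{11}=\bar m_+.$$
Inserting an isolated vertex between $u$ and $v$ shows that $e$ and $f$ are idempotent. The pairs $(x_0,y_0)$ and $(x_0,y_2)$ show that $\bar\ell_-e=\bar\ell_-$ and $f\bar r_-=\bar r_-$. Now (V) gives (4).

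For $\mathcal P_L$, take
$$\{x_2,y_2\}<u<\{x_1,y_1\}<v<\{x_0,y_0\},$$
with $(x_0,y_0)$ and $(x_2,y_2)$ non-edges. Inserting a $Y$-vertex between $u$ and $v$ shows that the four corners are idempotent. The two chosen non-edges give $\bar\ell_-z_{00}=\bar\ell_-$ and $z_{22}\bar r_-=\bar r_-$.

For an enclosed pair $(x,y)$, insert two $Y$-vertices between $x$ and $y$, and cut the middle context at their nodes. Its $h$-value is $z_{10}z_{20}z_{21}$ if $x<y$, and $z_{01}z_{02}z_{12}$ if $y<x$. These are $\bar m_+$ and $\bar m_-$ in some order, so (L) gives (4).

*Step 4: rebuilding the witnesses.* Fix a context $a\otimes b\otimes c\otimes c'$ with $g$-value $m_+$. Given a pattern, add vertices $u,v$ enclosing all its pairs, and take a homogeneous witness. In every $\xi_x$, replace the context between $d(u)$ and $d(v)$ by $a$. Do the same in every $\alpha_y$ with $b$, and in $\zeta$ with $c$.

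For the last component, take the context marking the path to $d(u)$, followed by $c'$, followed by the zero tree. This component does not depend on $x$ or $y$.

By (3), the new tree of an edge has $g$-value $\ell_+m_+r_+=g(t_{xy})$, so it belongs to $U'$. By (4), the new tree of a non-edge has $h$-value $q$. This proves Lemma 3.6.

We return to the theorem. Let $q_+\sim q_-$. Code a node $u$ by the branch $u10^\omega$. A decomposition with at most $k$ parts is then coded by $2k$ branches, which list the tops of its parts and the branches of its tails, with repetitions allowed.

The condition "$h(t)=q_+$ and these branches code a decomposition certifying $t$" is MSO-definable. Indeed, $\equiv$ is a fixed finite relation, the ranges are definable, and there are finitely many ways to arrange at most $k$ parts in a tree.

By Lemma 3.5, deleting all $2k$ branches from this condition leaves $h^{-1}(q_+)$. The pair $(h^{-1}(q_+),q_-)$ is rich. Apply Lemma 3.6 once for each branch. It follows that every pattern has trees $t_{xy}=\xi_x\otimes\alpha_y$, with value $q_+$ on edges and $q_-$ on non-edges, and one decomposition $D$ with at most $k$ parts that certifies the trees of all edges.

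For each tail $(u,\pi)$ of $D$, the infinite Ramsey theorem gives $u\prec w_0\prec w_1\prec\cdots$ on $\pi$ such that, for each of the finitely many pairs $(x,y)$, the value $e_{xy}=h(t_{xy}[w_i,w_j])$ is independent of $i<j$. This value is idempotent. Put $s_{xy}=h(t_{xy}[u,w_0])$.

Colour $(x,y)$ by the arrangement of the parts of $D$, the labels of its single nodes, the values of its contexts, and the pair $(s_{xy},e_{xy})$ for each tail. The number of colours is bounded independently of the pattern. After homogenizing, all edges have one colour and all non-edges have one colour. Let $t_+$ and $t_-$ be the trees of an edge and of a non-edge in the same witness, and compare them part by part.

- **Single nodes.** The first component of a label depends only on $x$, and some pattern has an $x$ with both a neighbour and a non-neighbour. So the first components agree. The second components agree for the same reason.
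- **Contexts.** The two values are related by $\sim$, since the table serves all patterns.
- **Tails.** For the same reason $s_+\sim s_-$ and $e_+\sim e_-$. By (1) and Lemma 3.3,
$$h(t_-[u])=s_-e_-^\omega=(s_-e_-)\,e_+^\omega=(s_-e_-)\,h(t_+[w_1]).$$
Since $s_-e_-\equiv s_+e_+=h(t_+[u,w_1])$, this value belongs to the range (2) of the tail in $t_+$.

Thus $t_-$ arises from $t_+$ by a replacement within the ranges of $D$. Since $D$ certifies $t_+$, we conclude that $q_-=q_+$. □

## 4 Deciding Learnability

The relation $\equiv$ and the constants above serve only in the proof. An algorithm needs just the matrices of $h$, and this yields the exact complexity.

**Theorem 4.1.** *Given a nondeterministic parity automaton for the membership relation of an ω-tree-automatic class, deciding PAC learnability and deciding online learnability are both EXPTIME-complete. Given also an automaton for the index set, one can compute the VC dimension and the Littlestone dimension.*

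*Proof.* The algebra of $h_{\mathcal A}$ has exponential size, and each of its operations can be evaluated in polynomial time.

First find all arrays $(h_{\mathcal A}(\xi_i\otimes\alpha_j))_{i,j\le2}$ of tree values. There are exponentially many candidates. A candidate prescribes, for each $i,j$ and each state, whether $\xi_i\otimes\alpha_j$ is accepted from that state. This is expressed by an alternating parity automaton of polynomial size over $A^3\times B^3$. Emptiness of such automata is decidable in exponential time [8, 18].

Six contexts with a common hole factor simultaneously into contexts with holes of depth one. So the matrices of $h_{\mathcal A}$ are generated, under entrywise multiplication, by those obtained from an array of tree values, six letters and a direction. This closure takes exponential time. The entries of the arrays and matrices give all values of $h_{\mathcal A}$.

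Compute the syntactic congruence by partition refinement, in time polynomial in the size of the algebra. Then check (V) or (L) on the images of the matrices, and apply Theorem 3.2.

For hardness, universality of nondeterministic tree automata is EXPTIME-hard, already on finite trees [24]. Given an automaton for a set $U$ of trees, define for $\alpha\subseteq T$
$$L_\alpha=\{\theta\otimes\xi:\theta\in U\ \text{ or }\ \xi\cap\alpha\ne\emptyset\}.$$
If $U$ contains all trees, the class has one member. Otherwise, fixing $\theta\notin U$ shows that its VC dimension is infinite, and hence so is its Littlestone dimension.

Finally, "the dimension is at least $d$" is an MSO sentence for each $d$. Once a dimension is known to be finite, we test these sentences until one fails. □

A formula $\varphi(\bar x;\bar y)$ has the *independence property* if the class of sets it defines, as $\bar y$ varies, has infinite VC dimension. It is *stable* if that class has finite Littlestone dimension.

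**Corollary 4.2.** *The following are decidable.*

1) *Whether an MSO formula $\varphi(\bar X;\bar Y)$ over the infinite binary tree is stable, and whether it has the independence property.*
2) *The same questions for a first-order formula over a structure given by an ω-tree-automatic presentation.*
3) *Whether the VC dimension, or the Littlestone dimension, of an MSO formula $\varphi(\bar X;\bar Y)$ has a common finite bound on all countable linear orders satisfying a given MSO sentence.*

*Proof.* In 1) and 2), the formula effectively defines a regular relation on trees.

For 3), every countable linear order is isomorphic to a subset $Z$ of $T$ under the left-to-right order. Relate $(Z,\bar X)$ to $(Z',\bar Y)$ when $Z=Z'$, all the sets lie in $Z$, and $Z$ satisfies both the sentence and $\varphi(\bar X;\bar Y)$. This regular relation is the disjoint union of the relations on the individual orders.

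Every pattern extends to a connected one, and a connected pattern realized in a disjoint union is realized in one summand. By Fact 2.7, the union has finite dimension exactly when the summands have a common finite bound. □

**Remark 4.3.** For a learnable string class, the learners can be taken recursive. The predictors of [13, 16] need only the possible labellings of a finite set of examples, or the dimensions of the subclasses consistent with a finite sample. These are computable by Theorems 2.1 and 4.1.

## 5 Nonuniform and Universal Learning

Gold's model lets the time of convergence depend on the target. Two statistical models allow a similar dependence, and we now decide both for string classes.

In *nonuniform* PAC learning, the sample size may depend on the target. A class is learnable in this sense exactly when it is a countable union of classes of finite VC dimension [2].

In *universal* learning, the constants in the error rate may depend on the distribution of labelled examples. A *VCL tree* is defined like a Littlestone tree, except that a node of depth $n$ carries $n+1$ examples and has one child for each labelling of them. Bousquet, Hanneke, Moran, van Handel and Yehudayoff [7] proved the following for classes with at least three members and a Borel parametrization by a Polish space:

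- with no infinite Littlestone tree, the optimal rate is $e^{-n}$;
- with an infinite Littlestone tree but no infinite VCL tree, it is $1/n$;
- with an infinite VCL tree, arbitrarily slow rates are required.

We first annotate the indices, borrowing the idea from [15, Theorem 4.1]. Let the examples range over $\Gamma^*$, and let $N$ be a deterministic Muller automaton for membership, with padding symbol $\#$. For $\alpha\in I$, define:

- $\gamma(n)$, the set of states from which $N$ accepts $\#^\omega\otimes\alpha_n\alpha_{n+1}\cdots$;
- $\delta(n)$, the set of states reached on $x\otimes\alpha_0\cdots\alpha_{n-1}$ as $x$ ranges over $\Gamma^n$.

Take a Büchi automaton $\mathcal B$ for $\{\alpha\otimes\gamma:\alpha\in I\}$. By a product with a subset construction, make its state after $n$ steps record $\delta(n)$. Delete all states that lie on no accepting run.

Let $\rho$ be any infinite run of $\mathcal B$, accepting or not, with label $\alpha\otimes\gamma$. Let $H_\rho$ consist of those $x$ for which the state of $N$ after $x\otimes\alpha_0\cdots\alpha_{|x|-1}$ belongs to $\gamma(|x|)$. Membership of $x$ depends only on the first $|x|+1$ transitions. So the class $\mathcal H$ of all $H_\rho$ is compact in $2^{\Gamma^*}$. The accepting runs form a Polish space and give exactly $\mathcal L$, and every finite run extends to an accepting one.

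A *component* is a strongly connected component of $\mathcal B$ that contains a cycle. For a finite run $w$ ending in a component, let $\mathcal H_w$ consist of the $H_\rho$ such that $\rho$ extends $w$ and never leaves that component afterwards. Then $\mathcal H$ is the countable union of the $\mathcal H_w$.

The cardinality and the VC dimension of $\mathcal H_w$ depend only on the last state of $w$. Indeed, examples shorter than $w$ are decided by $w$. For any other example, its first $|w|$ letters matter only through the state in $\delta(|w|)$ to which they lead. Extending $w$ within its component can only shrink $\mathcal H_w$, so both quantities are constant on each component.

**Definition 5.1.** A component is *varied* if its classes $\mathcal H_w$ have more than one member. It is *wide* if they have infinite VC dimension. It is *accepting* if it contains an accepting state.

**Theorem 5.2.** *Let $\mathcal L$ be a string class.*

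1) *$\mathcal L$ has an infinite Littlestone tree if and only if some component is varied.*
2) *$\mathcal L$ has an infinite VCL tree if and only if some component is wide.*
3) *$\mathcal L$ is nonuniformly PAC-learnable if and only if no accepting component is wide.*

*All three conditions are decidable. In particular, the optimal universal rate of a string class with at least three members is computable.*

*Proof.* Each $\mathcal H_w$ is effectively a string class. So being varied is decidable by Theorem 2.1, and being wide is decidable by Theorem 4.1.

Let $w$ end in a wide component. For every $n$, the class $\mathcal H_w$ shatters $n$ examples, and each labelling of them is forced by a finite extension of $w$ within the component. Repeating this builds an infinite VCL tree for $\mathcal L$. In a varied component, the same construction with one example at a time builds an infinite Littlestone tree.

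Suppose that no component is wide. Then $\mathcal H=\bigcup_i\mathcal C_i$, where each $\mathcal C_i$ has finite VC dimension. In an infinite VCL tree, choose a path that, for each $i$, takes at some sufficiently deep node a labelling unavailable in $\mathcal C_i$. By compactness, some member of $\mathcal H$ agrees with the whole path. It belongs to no $\mathcal C_i$, a contradiction.

If no component is varied, then $\mathcal H$ is countable. The same argument, avoiding one member at each node, excludes an infinite Littlestone tree. This proves 1) and 2).

Every accepting run eventually stays in an accepting component. If none of these is wide, then $\mathcal L$ is covered by countably many classes of finite VC dimension.

Conversely, suppose that an accepting component is wide, and let $\mathcal C_0,\mathcal C_1,\dots$ have finite VC dimension. Start with a finite run into this component. At stage $i$, extend it within the component so as to force a labelling unavailable in $\mathcal C_i$, and then extend it further to an accepting state of the component. The resulting run is accepting, and its language belongs to no $\mathcal C_i$. This proves 3). □
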